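# On the Limits of Truncated SVD for High-rank Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples from $\mathcal N_n(0,A)$ are needed to estimate a general high-rank covariance matrix $A$ with Frobenius error close to that of its best rank-$k$ approximation. Du, Wang and Singh showed that roughly $n$ samples suffice. The correct order is $\sqrt n$.

1. *Risk of truncated SVD*: we give a formula for the risk of the truncated sample covariance from $N\ge16k$ samples. It has relative error $O(\sqrt{k/N})$ for every spectrum and dimension.
2. *Optimal sample complexity*: if $\sigma_1(A)\le\gamma\sigma_{k+1}(A)$, then $\Theta(k\gamma(\sqrt n+k\gamma)/\epsilon+k/\epsilon^2)$ samples are necessary and sufficient for a rank-$k$ estimate with relative error $1+\epsilon$.
3. *Exact approximation ratios*: for $k\gamma=o(\sqrt n)$ we find the asymptotic worst-case ratios of truncated SVD, of the best rank-$k$ estimator, and of the best unrestricted estimator. The last reaches $1$ at an explicit multiple of $\sqrt n$.

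## 1 Introduction

Let $A$ be an unknown $n\times n$ positive semi-definite (PSD) matrix, and let $\widehat A=\frac1N\sum_iX_iX_i^\top$ be the sample covariance of $N$ independent draws from $\mathcal N_n(0,A)$. Write $A_k$ and $\widehat A_k$ for their best rank-$k$ approximations. When $A$ has high rank, a natural goal is the relative-error guarantee
$$\|\widehat A_k-A\|_F\le(1+\epsilon)\|A-A_k\|_F.\tag{1}$$

Du, Wang and Singh [1, Theorem 2.5] obtain (1) with probability $0.8$ when
$$N\gtrsim r_e(A)\max\{\epsilon^{-4},k^2\}\,\gamma_k(A)^2\log N,\tag{2}$$
where $r_e(A)=\operatorname{tr}A/\sigma_1$ and $\gamma_k(A)=\sigma_1/\sigma_{k+1}$. Since $r_e(A)$ can equal $n$, this calls for about $n\log n$ samples.

Linear sample size does not show the benefit of truncation. The untruncated estimate already satisfies
$$\mathbb E\|\widehat A-A\|_F^2=\frac{(\operatorname{tr}A)^2+\|A\|_F^2}{N}\le\frac{2(k\gamma_k(A)+\sqrt n)^2}{N}\|A-A_k\|_F^2.\tag{3}$$
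In this paper we show that truncation reduces $n$ to $\sqrt n$, and that no estimator improves on this order. We summarize the results and related work below.

**Risk of truncated SVD.** In spiked models with $N\ll n$, a large eigenvalue $\sigma$ is observed as approximately $\sigma+t$, where $t$ is the tail trace divided by $N$. Its sample eigenvector has squared overlap approximately $\sigma/(\sigma+t)$ with the truth [2, 3, 4]. Our risk formula is the one these limits suggest. We prove it in finite samples, without any assumption on spikes, gaps or effective rank. Earlier finite-sample analyses of PCA [5, 6, 7] concern subspace distance and reconstruction error, which are different losses.

**Optimal sample complexity.** Lounici [8] proved a Frobenius oracle inequality for nuclear-norm penalization. Combined with the spectral-norm bound of Koltchinskii and Lounici [9], it gives an upper bound of order $\sqrt n$ for a suitably tuned estimator whose rank is not controlled. We obtain matching upper and lower bounds for rank-$k$ estimators in all of $n,k,\gamma,\epsilon$. The lower bound applies the subspace packing argument of Cai, Ma and Wu [10] to three families of spectra.

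**Exact approximation ratios.** Our optimal rank-$k$ estimator uses the shrinkage rule that Donoho and Feldman [11] derived for spiked models, with the estimate of $t$ due to Yata and Aoshima [3]. We bound its risk for every spectrum and prove a matching worst-case lower bound over all rank-$k$ estimators. To our knowledge, neither the $\sqrt n$ lower bound for (1) nor the exact ratios were previously known.

**Notations.** The eigenvalues of $A$ are $\sigma_1\ge\dots\ge\sigma_n$. We assume $1\le k<n$ and $\sigma_k>0$. The eigenpairs of $\widehat A$ are $(\lambda_l,\widehat u_l)$, in decreasing order. Put
$$\tau=\|A-A_k\|_F,\quad t=\frac{\operatorname{tr}(A-A_k)}N,\quad v=\frac{(\operatorname{tr}A_k)^2+\|A_k\|_F^2}{N},\quad \eta=\sqrt{\frac kN}.$$
For a projector $Q$ we write $Q^\perp=I-Q$. Norms without a subscript are Frobenius or Euclidean. The letters $c,C$ denote positive universal constants, and $a\sim b$ means $a/b\to1$.

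## 2 The Frobenius-norm Risk of Truncated SVD and Applications

Our first result expresses the risk of $\widehat A_k$ through the traces and Frobenius norms of $A_k$ and $A-A_k$.

**Theorem 2.1.** *Let $\Phi=\tau^2+v+2t\operatorname{tr}A_k+kt^2$. If $N\ge16k$, then*
$$\Big|\,\mathbb E\|\widehat A_k-A\|_F^2-\Phi\,\Big|\le C\sqrt{\frac kN}\,(\tau^2+kt^2).$$

**Remark 2.1.** The right side does not involve $\sigma_1,\dots,\sigma_k$, and ties $\sigma_k=\sigma_{k+1}$ are allowed.

**Remark 2.2.** The factor $\sqrt{k/N}$ cannot be improved in general. This follows from family (c) in Appendix B with $N\gg k^3$.

We also give a version with eigenvalue shrinkage. Define
$$\widetilde A_k=\sum_{l\le k}\frac{(\lambda_l-\widehat t\,)_+^2}{\lambda_l}\,\widehat u_l\widehat u_l^\top,\qquad \widehat t=\frac{\operatorname{tr}(\widehat A-\widehat A_k)}{N-k},\qquad \phi_t(\sigma)=\sigma^2-\frac{\sigma^4}{(\sigma+t)^2}.$$

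**Theorem 2.2.** *If $N\ge16k$, then*
$$\mathbb E\|\widetilde A_k-A\|_F^2\le(1+C\eta)\Big(\tau^2+v+\sum_{l\le k}\phi_t(\sigma_l)\Big).$$

Shrinkage therefore replaces the cost $2t\sigma_l+t^2$ of each retained eigenvalue by $\phi_t(\sigma_l)\le\min\{\sigma_l^2,2t\sigma_l\}$.

Since Theorem 2.1 is two-sided, it gives necessary and sufficient conditions for particular spectra.

**Corollary 2.1 (Power-law spectral decay).** *Fix $k$ and $\beta\in[0,1)$, let $\sigma_j=j^{-\beta}$, and let $n,N\to\infty$. Then $\mathbb E\|\widehat A_k-A\|_F^2/\tau^2\to1$ if and only if*
$$N\gg\begin{cases}\sqrt n,&\beta<1/2,\\ \sqrt{n/\log n},&\beta=1/2,\\ n^{1-\beta},&\beta>1/2.\end{cases}$$

For $\beta<1/2$ this threshold is polynomially smaller than the effective rank, which has order $n^{1-\beta}$.

### 2.1 Optimal sample complexity

For $\gamma\ge2$, let $\mathcal C$ be the class of $n\times n$ PSD matrices with $0<\sigma_1\le\gamma\sigma_{k+1}$.

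**Theorem 2.3.** *There is a universal $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and*
$$N_*=\frac{k\gamma\sqrt n}{\epsilon}+\frac{k^2\gamma^2}{\epsilon}+\frac{k}{\epsilon^2}.$$

1. *If $N\ge CN_*$, then (1) holds with probability at least $0.8$ for every $A\in\mathcal C$.*
2. *If an estimator $M$ of rank at most $k$ satisfies $\|M-A\|_F\le(1+\epsilon)\tau$ with probability at least $0.8$ for every $A\in\mathcal C$, then $N\ge cN_*$.*

Truncated SVD is thus optimal up to a constant factor in the sample size. The first term comes from the spectrum
$$(\underbrace{\gamma,\dots,\gamma}_{k},\,1,\,n^{-1/2},\dots,n^{-1/2}).\tag{4}$$
Its small eigenvalues add at most $1$ to $\tau^2$. Their sum, which acts as noise on the leading eigenvectors, is about $\sqrt n$.

### 2.2 Exact approximation ratios

For an estimator $M$, define its worst-case squared ratio
$$R(M)=\sup_{A\in\mathcal C}\frac{\mathbb E\|M-A\|_F^2}{\|A-A_k\|_F^2}.$$
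Let $R_k$ be the infimum of $R(M)$ over estimators of rank at most $k$, and $R_\infty$ the infimum over all estimators.

**Theorem 2.4.** *Let $n\to\infty$, with $k,\gamma,N$ depending on $n$ so that $k\gamma=o(\sqrt n)$ and $k=o(N)$. Put $x=\sqrt n/N$. Then*
$$R(\widehat A_k)\sim1+\frac{kx}{2}\Big(x+\sqrt{x^2+4\gamma^2}\Big),\tag{5}$$
$$R_k\sim R(\widetilde A_k)\sim1+\max_{b\ge0}\frac{k\,\phi_{bx}(\gamma)}{1+b^2},\tag{6}$$
$$\max\{1,R_\infty\}\sim\max\Big\{1,\ \max_{b\ge0}\frac{k\,\phi_{bx}(\gamma)+\phi_{bx}(1)}{1+b^2}\Big\}.\tag{7}$$
*The estimator $\widetilde A_{k+1}+n^{-1}\operatorname{tr}(\widehat A-\widehat A_{k+1})I$ attains (7).*

Fix $k,\gamma$ and suppose $N/\sqrt n\to\nu\in(0,\infty)$. Since $\phi_t(\gamma)<2\gamma t+t^2$ for $t>0$, the limit in (6) is strictly smaller than the limit in (5). Both exceed $1$.

Unrestricted estimators have a sharp threshold. They can asymptotically match the error of $A_k$ throughout $\mathcal C$ if and only if $\nu\ge\nu_*$, where
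$$\nu_*^2=\max_{t>0}\frac{k\phi_t(\gamma)+\phi_t(1)-1}{t^2}.$$

For example, take $k=1$ and $\gamma=2$. Squared ratio $2$ requires $\nu=\sqrt5\approx2.24$ for truncated SVD and $\nu\approx1.34$ for the best rank-one estimator. An unrestricted estimator reaches ratio $1$ at $\nu_*\approx2.13$.

## 3 Proof Sketch of Theorem 2.1

This section sets up the argument and states three lemmas. Their proofs are in Appendix A.

When $N\ll n$, the error $\|\widehat A-A\|_2$ can exceed $\sigma_{k+1}$, so the perturbation theorem of [1] does not apply. We work with the $N\times N$ Gram matrix instead. There the tail contributes $tI$, which moves no eigenvector, plus a fluctuation of Frobenius norm about $\tau$.

By rotation invariance, take $A=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the top $k$ eigenvalues. Write $\widehat A=XX^\top$ with $X=A^{1/2}G$, where $G\in\mathbb R^{n\times N}$ has independent $\mathcal N(0,1/N)$ entries. Split its rows into $G_1,G_2$ accordingly, and set
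$$K_i=G_i^\top\Sigma_iG_i,\qquad H_i=G_i^\top\Sigma_i^2G_i,\qquad H=H_1+H_2,$$
$$Z=K_2-tI,\qquad Y=X^\top X-tI=K_1+Z.$$
Then $Z$ has mean zero and is independent of $G_1$.

Let $Q$ project onto the top $k$ eigenvectors of $Y$, whose eigenvalues are $y_l=\lambda_l-t$. Then $\widehat A_k=XQX^\top$. Let $\Pi$ project onto the range of $K_1$, and let $\alpha_1\ge\dots\ge\alpha_k$ be the nonzero eigenvalues of $K_1$. With $W=G_1G_1^\top$, define
$$\delta=\max\{\|W-I\|_2,\|W^{-1}-I\|_2\},\qquad \zeta=(\lambda_{\max}(Z)-\sigma_{k+1})_+,$$
$$\rho=\delta\|Z\|+\sqrt k\,\zeta+3\|Z\Pi\|.$$

Without a gap, $Q$ need not be close to $\Pi$. However, a tail direction can displace a leading direction only when their eigenvalues nearly agree. This gives the first lemma.

**Lemma 3.1.** *We have $\sum_{l\le k}(y_l-\alpha_l)^2\le\rho^2$ and $\|Z\|-\rho\le\|Q^\perp Y\|\le\|Z\|$.*

Next we use $H_1\approx K_1^2$ and $H_2\approx Z^2$ to remove the eigenvectors from the loss. Let $\widehat\Sigma_1$ be the leading $k\times k$ block of $\widehat A$.

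**Lemma 3.2.** *We have*
$$\|\widehat A_k-A\|^2=\tau^2+\|\widehat\Sigma_1-\Sigma_1\|^2+2\langle K_1,Z\rangle+\sum_{l\le k}(2ty_l+t^2)+e,\tag{8}$$
*where $|e|\le10\rho\|Z\|+2\sqrt k\,\|H_2-Z^2\|$.*

The last lemma bounds the remainders.

**Lemma 3.3.** *If $N\ge16k$, then*
$$\mathbb E\delta^3\le C\eta^3,\qquad \mathbb E\|Z\|^2\le2\tau^2,\qquad \mathbb E\|H_2-Z^2\|\le\frac{C\tau^2}{\sqrt N},\qquad \mathbb E[\rho^2\mid G_1]\le C(\delta^2+\eta^2)\tau^2.$$

Theorem 2.1 follows by taking expectations in (8).

## 4 Discussion

We close with two problems that our results leave open.

### 4.1 Exact ratios for larger rank

Theorems 2.1–2.3 place no restriction on $k\gamma/\sqrt n$. Theorem 2.4 requires it to vanish, because its lower bound does not capture $v$, the cost of estimating $A$ within its leading eigenspace.

**Question 1.** *When $k\gamma\asymp\sqrt n$, does (6) hold with $k(k+1)\gamma^2/N$ added to the numerator?*

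### 4.2 Non-Gaussian samples

Lemmas 3.1 and 3.2 are deterministic. The expectation of (8) uses both Gaussian moment bounds and the independence of $G_1$ and $G_2$.

**Question 2.** *Does Theorem 2.3 remain true for all centered log-concave distributions?*

## A Proofs of Theorem 2.1 and Theorem 2.2

The $\alpha_l$ are the eigenvalues of $\Sigma_1^{1/2}W\Sigma_1^{1/2}$. Also, $K_1^2=G_1^\top\Sigma_1W\Sigma_1G_1$ and $\pm(I-W)\preceq\delta W$. Therefore
$$(1-\delta)\sigma_l\le\alpha_l\le(1+\delta)\sigma_l,\qquad \pm(H_1-K_1^2)\preceq\delta K_1^2.\tag{9}$$

**Proof of Lemma 3.1.** Lemma C.1 applied to $Y$ and $K_1$ gives $\|Q^\perp Y\|\le\|Z\|$.

Put $Z'=\Pi^\perp Z\Pi^\perp$, so that $\|Z-Z'\|\le\sqrt2\|Z\Pi\|$. The spectrum of $K_1+Z'$ consists of the $\alpha_l$ and the $N-k$ eigenvalues $z_j$ of $Z'$ on the range of $\Pi^\perp$. Each $z_j$ is at most $\sigma_{k+1}+\zeta$.

To obtain the top $k$ eigenvalues of $K_1+Z'$, exchange at most $k$ of the $\alpha_l$ for larger numbers $z_j$. Each exchanged pair $0<\alpha<z$ satisfies
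$$z-\alpha\le\delta z+\zeta.$$
This is clear if $\delta\ge1$. Otherwise it follows from $\alpha\ge(1-\delta)\sigma_{k+1}\ge(1-\delta)(z-\zeta)$.

The exchange therefore moves each of the two lists by at most $\delta\|Z\|+\sqrt k\zeta$ in Euclidean norm. By Lemma C.1, passing from $K_1+Z'$ to $Y$ moves them by at most $\sqrt2\|Z\Pi\|$ more. Sorting two lists does not increase their distance, so the first claim follows. The lower bound on $\|Q^\perp Y\|$ follows from $\|Z'\|\ge\|Z\|-\sqrt2\|Z\Pi\|$. ∎

**Proof of Lemma 3.2.** Since $\widehat A_k=XQX^\top$ and $X^\top AX=H$,
$$\|\widehat A_k-A\|^2=\|A\|^2+\sum_{l\le k}(2ty_l+t^2)+\|QY\|^2-2\operatorname{tr}(QH).$$
Put $\omega=\|Z\|^2-\|Q^\perp Y\|^2$. Lemma 3.1 gives $0\le\omega\le2\rho\|Z\|$. We have
$$\|QY\|^2=\|K_1\|^2+2\langle K_1,Z\rangle+\omega,\qquad \|\Sigma_1\|^2+\|K_1\|^2-2\operatorname{tr}H_1=\|\widehat\Sigma_1-\Sigma_1\|^2.$$
Hence (8) holds with $e=\omega+2\operatorname{tr}(Q^\perp H_1)-2\operatorname{tr}(QH_2)$.

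Lemma 3.1 also gives $\|Q^\perp K_1\|\le2\|Z\|$. By (9) and Cauchy–Schwarz,
$$\big|\operatorname{tr}(Q^\perp H_1)-\|Q^\perp K_1\|^2\big|\le4\delta\|Z\|^2,\qquad \big|\operatorname{tr}(QH_2)-\|QZ\|^2\big|\le\sqrt k\,\|H_2-Z^2\|.$$
Expanding $\|Q^\perp Y\|^2$ and using $K_1=K_1\Pi$ gives
$$\|Q^\perp K_1\|^2-\|QZ\|^2=-\omega-2\langle Q^\perp K_1,Z\Pi\rangle.$$
Thus $|e|\le\omega+8\|Z\|\,(\|Z\Pi\|+\delta\|Z\|)+2\sqrt k\,\|H_2-Z^2\|$, which implies the stated bound. ∎

**Proof of Lemma 3.3.** Integrating the tails in Lemma C.2 gives $\mathbb E\|W-I\|_2^6\le C\eta^6$ and $\mathbb E\|W^{-1}\|_2^6\le C$. Since $\delta\le\|W-I\|_2(1+\|W^{-1}\|_2)$, Cauchy–Schwarz gives the first bound.

Let $g_j^\top$ be row $j$ of $G$, and put $V_j=g_jg_j^\top-I/N$. These matrices are independent and centered, with $\mathbb EV_j^2=(N+1)N^{-2}I$. As $Z=\sum_{j>k}\sigma_jV_j$, we get
$$\mathbb E\|Z\|^2\le2\tau^2,\qquad \mathbb E[\|Z\Pi\|^2\mid G_1]\le2\eta^2\tau^2.\tag{10}$$

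For the third bound, write
$$Z^2-H_2=\sum_{j>k}\sigma_j^2\Big[\Big(\|g_j\|^2-1-\frac2N\Big)g_jg_j^\top+\frac I{N^2}\Big]+\sum_{k<i<j}\sigma_i\sigma_j(V_iV_j+V_jV_i).$$
Each bracket has expected norm at most $C/\sqrt N$. The terms of the second sum are orthogonal in $L^2$, and $\mathbb E\|V_iV_j\|^2=(N+1)^2/N^3$. Both sums therefore have expected norm at most $C\tau^2/\sqrt N$.

By (10), the last bound follows once we show $\mathbb E\zeta^2\le13\tau^2/N$. We use the Gaussian comparison method of Chevet and Gordon (see [12]). The norm $\|\Sigma_2^{1/2}G_2\|_2$ is the supremum of $\langle u,G_2w\rangle$ over $u=\Sigma_2^{1/2}p$, with $p,w$ unit vectors. Compare this process with
$$\langle u,g\rangle+\|u\|\langle w,h\rangle,$$
where $g\in\mathbb R^{n-k}$ and $h\in\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries. The second process has larger increments, because
$$\|uw^\top-u'w'^\top\|^2=\|u-u'\|^2+\langle u,u'\rangle\|w-w'\|^2\le\|u-u'\|^2+\big\|\,\|u\|w-\|u'\|w'\big\|^2.$$
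Its supremum is $\max_{\|q\|\le\|h\|}\|\Sigma_2^{1/2}(g+q)\|$, whose square is at most
$$g^\top\Sigma_2g+2\|h\|\,\|\Sigma_2g\|+\sigma_{k+1}\|h\|^2.$$
The Sudakov–Fernique and Jensen inequalities give
$$\big(\mathbb E\|\Sigma_2^{1/2}G_2\|_2\big)^2\le t+2\tau/\sqrt N+\sigma_{k+1}.$$

By the Gaussian Poincaré inequality, $\|\Sigma_2^{1/2}G_2\|_2$ has variance at most $\sigma_{k+1}/N$. Hence $\mathbb E\lambda_{\max}(Z)\le\sigma_{k+1}+3\tau/\sqrt N$. The gradient of $\lambda_{\max}(Z)$ with respect to $G_2$ has norm at most $2\|\Sigma_2G_2\|$, so the same inequality gives $\operatorname{Var}\lambda_{\max}(Z)\le4\tau^2/N$. Together these yield $\mathbb E\zeta^2\le13\tau^2/N$. ∎

**Proof of Theorem 2.1.** Take expectations in (8). The identity in (3) gives $\mathbb E\|\widehat\Sigma_1-\Sigma_1\|^2=v$, and independence gives $\mathbb E\langle K_1,Z\rangle=0$. By Lemma 3.3, $\mathbb E\rho^2\le C\eta^2\tau^2$ and $\mathbb E|e|\le C\eta\tau^2$.

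Since $\mathbb E\sum_l\alpha_l=\operatorname{tr}A_k$, Lemma 3.1 gives $|\mathbb E\sum_{l\le k}y_l-\operatorname{tr}A_k|\le C\sqrt k\,\eta\tau$. The total error is at most $C\eta(\tau^2+\sqrt k\,t\tau)$, and $2\sqrt k\,t\tau\le\tau^2+kt^2$. ∎

**Proof of Theorem 2.2.** First let $M$ be the estimator with $t$ in place of $\widehat t$. Its eigenvalues are $f_l=(y_l)_+^2/\lambda_l$. Let $w_l$ be the unit eigenvector of $Y$ for $y_l$, so that $\widehat u_l^\top A\widehat u_l=w_l^\top Hw_l/\lambda_l$. Put $B=\sum_{l\le k}(1-f_l/\lambda_l)w_lw_l^\top$. Then $0\preceq B\preceq Q$ and
$$\|M-A\|^2-\|\widehat A_k-A\|^2=\sum_{l\le k}(f_l^2-\lambda_l^2)+2\operatorname{tr}(BH).$$

Extend $\phi_t$ by $\phi_t(y)=y^2$ for $y\le0$, and set
$$\psi=\operatorname{tr}(BY^2)=\sum_{l\le k}(y_l^2-f_l^2)=\sum_{l\le k}\phi_t(y_l).$$
Adding (8) gives
$$\|M-A\|^2=\tau^2+\|\widehat\Sigma_1-\Sigma_1\|^2+2\langle K_1,Z\rangle+e+\psi+2\operatorname{tr}\big(B(H-Y^2)\big).\tag{11}$$

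Put $\psi_0=\sum_{l\le k}\phi_t(\sigma_l)$ and $\Lambda=\tau^2+\psi_0$. Lemmas 3.1 and C.3 and (9) give $\sqrt\psi\le(1+\delta)\sqrt{\psi_0}+\rho$. Hence $\mathbb E\psi\le\psi_0+C\eta\Lambda$.

Next, $\kappa:=\|B^{1/2}K_1\|\le\sqrt\psi+\|Z\|$ satisfies $\mathbb E[\kappa^2\mid G_1]\le C(1+\delta)^2\Lambda$. From
$$H-Y^2=(H_1-K_1^2)+(H_2-Z^2)-K_1\Pi Z-Z\Pi K_1$$
we obtain
$$\big|\operatorname{tr}\big(B(H-Y^2)\big)\big|\le\delta\kappa^2+\sqrt k\,\|H_2-Z^2\|+2\kappa\|Z\Pi\|.$$
By Lemma 3.3 and (10), the right side has mean at most $C\eta\Lambda$. So (11) gives $\mathbb E\|M-A\|^2\le v+(1+C\eta)\Lambda$.

Finally,
$$|\widehat t-t|=\frac{|\operatorname{tr}(Q^\perp Y)|}{N-k}\le\frac{\|Z\|}{\sqrt{N-k}}.$$
The map $t\mapsto(\lambda-t)_+^2/\lambda$ is $2$-Lipschitz on $t\ge0$, so $\|\widetilde A_k-M\|\le C\eta\|Z\|$. The triangle inequality in $L^2$ completes the proof. ∎

## B Proofs of the corollary and applications

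**Proof of Corollary 2.1.** Here $\operatorname{tr}A_k\le k$ and $\tau\ge(k+1)^{-\beta}$. By Theorem 2.1, the ratio tends to $1$ exactly when $t/\tau\to0$. We have $t\asymp n^{1-\beta}/N$, while $\tau$ has order $n^{1/2-\beta}$, $\sqrt{\log n}$ and $1$ in the three cases. ∎

**Proof of Theorem 2.3.** On $\mathcal C$ we have $\operatorname{tr}A_k\le k\gamma\tau$ and $t\le\sqrt n\,\tau/N$. Therefore
$$\frac\Phi{\tau^2}\le1+\frac{2k^2\gamma^2}N+\frac{2k\gamma\sqrt n}N+\frac{kn}{N^2}.$$
For $N\ge CN_*$, Theorem 2.1 bounds the mean of the nonnegative variable $\|\widehat A_k-A\|^2-\tau^2$ by $\epsilon\tau^2/5$. Markov's inequality proves part 1.

For part 2, put $\mathcal E=\|M-A\|^2-\tau^2$. By hypothesis, $\mathcal E\le3\epsilon\tau^2$ with probability at least $0.8$. We give three families in $\mathcal C$ with $\tau^2\le2$. Each contains a matrix for which the stated bound on $\mathcal E$ holds with probability at least $0.4$. Appended coordinates are independent with known variances, so they carry no information.

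(a) This family is needed only when $\sqrt n\ge k\gamma$, in which case $n-k-1\ge n/2\ge k$. Take the model of Lemma C.5 with $h=k$, $m=n-k-1$, $\lambda=\gamma$ and $s=n^{-1/2}$. Append a coordinate of variance $1$, giving the spectrum (4). Since $A_k=\gamma P$, Lemmas C.4 and C.5 give
$$\mathcal E\ge c\min\{k\gamma^2,\ k\gamma\sqrt n/N\}.$$

(b) For $k\ge2$, take $h=\lceil k/2\rceil$, $m=\lfloor k/2\rfloor$, $\lambda=\gamma$ and $s=3\gamma/4$. Append one coordinate of variance $1$, and zeros. Then $\sigma_{k+1}/\sigma_k\le2/3$, and the same lemmas give
$$\mathcal E\ge c\min\{k\gamma^2,\ k^2\gamma^2/N\}.$$
For $k=1$, use $\operatorname{diag}(\sigma_1,1,0,\dots,0)$ with $\sigma_1\in\{\gamma,\ \gamma-\gamma/(4\sqrt N)\}$. The two sample laws have Kullback–Leibler divergence at most $1/36$, and hence total variation distance below $0.12$. Under one of them, $\|M-A_k\|\ge\gamma/(8\sqrt N)$ with probability at least $0.44$. Lemma C.4 gives the same bound on $\mathcal E$.

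(c) Take $h=k$, $m=1$, $s=1$ and $\lambda=1+g$, where $g=\min\{1,\sqrt{k/N}\}$, and append zeros. Restricting $M$ to the first $k+1$ coordinates increases neither its rank nor its error. Let $w$ be a unit vector in the kernel of this restriction. Then
$$\|M-A\|^2\ge\|Aw\|^2\ge1+2g\|Pw\|^2=1+g\,\|(I-ww^\top)-P\|^2.$$
Lemma C.5 gives $\mathcal E\ge cg$.

Each of the three lower bounds must be at most $6\epsilon$. For $\epsilon_0$ small enough, this forces $N\ge cN_*$. ∎

**Proof of Theorem 2.4.** By Lemma C.3, the numerators in (6) and (7) are concave in $b$ and vanish at $0$, so the maxima are attained in $(0,1]$. Taking $b=1$ shows that each right side is at least $\frac14\min\{k\gamma^2,k\gamma x\}$. Thus $k^2\gamma^2/N$ is negligible relative to each right side, including that of (5).

In the first three steps, normalize $\sigma_{k+1}=1$ and put $b^2=\sum_{j\ge k+2}\sigma_j^2$. Then
$$\tau^2=1+b^2,\qquad t\le bx+1/N,\qquad v\le2k^2\gamma^2/N.$$

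*Step 1: truncated SVD.* Theorem 2.1 gives
$$R(\widehat A_k)\le(1+o(1))\Big(1+\sup_{b\ge0}\frac{k(2\gamma xb+x^2b^2)}{1+b^2}\Big).$$
The supremum is the top eigenvalue of $k\begin{pmatrix}0&\gamma x\\ \gamma x&x^2\end{pmatrix}$, which gives the right side of (5).

Conversely, apply Theorem 2.1 to the spectra $(\gamma,\dots,\gamma,1,b/\sqrt n,\dots,b/\sqrt n)$ with $b\le\sqrt n$. Restricting $b$ to this range changes the supremum by a factor of at most $1+1/n$. This proves (5).

*Step 2: the upper bound in (6).* For $l\le k$, Lemma C.3 gives $\phi_t(\sigma_l)\le\phi_{bx}(\gamma)+2\gamma/N$. Substitute this into Theorem 2.2.

*Step 3: the upper bound in (7).* Let $\mathcal R\ge1$ be the right side of (7). Write $T=\sum_{j\ge k+2}\sigma_j=a\sqrt n$, so that $a\le b$, and put $\widehat T=\operatorname{tr}(\widehat A-\widehat A_{k+1})$. Theorem 2.2 at rank $k+1$ gives
$$\mathbb E\|\widetilde A_{k+1}-A\|^2\le b^2+k\phi_{ax}(\gamma)+\phi_{ax}(1)+o(\mathcal R\tau^2).$$
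Since $\operatorname{tr}\widetilde A_{k+1}\le\operatorname{tr}\widehat A-\widehat T$, adding $(\widehat T/n)I$ changes the squared error by at most
$$-\widehat T^2/n+2\widehat T\operatorname{tr}(\widehat A-A)/n.$$

Use the notation of Section 3 at rank $k+1$. Lemmas 3.1 and 3.3 give
$$\mathbb E\widehat T\ge\Big(1-\frac{k+1}N\Big)T-C\sqrt k\,b,$$
so $\mathbb E\widehat T^2/n\ge a^2-o(\tau^2)$. Also $0\le\widehat T\le\operatorname{tr}K_2$, so $\mathbb E\widehat T^2\le3T^2\le3n\tau^2$. Finally, $\mathbb E[(\operatorname{tr}(\widehat A-A))^2]=2\|A\|^2/N=o(n\tau^2)$, so the cross term has mean $o(\tau^2)$. The risk is therefore at most
$$\mathcal R(1+a^2)+b^2-a^2+o(\mathcal R\tau^2)\le(1+o(1))\mathcal R\tau^2.$$

*Step 4: the lower bounds in (6) and (7).* Let $b\in(0,1]$ be the relevant maximizer. In this step put $s=b/\sqrt n$ and $t=bx$. Fix $\varepsilon\in(0,1/2)$ and set
$$\theta=(1-\varepsilon)\gamma,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_{k+1})=\operatorname{diag}(\theta,\dots,\theta,1).$$
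Draw $L\in\mathbb R^{n\times(k+1)}$ with independent $\mathcal N(0,\Theta/n)$ rows, and let $A=LL^\top+sI$. By Lemma C.2, $A\in\mathcal C$ with probability tending to $1$, and $\tau^2=(1+o_{\mathbb P}(1))(1+b^2)$.

Generate the samples as $X_i=L\xi_i+\sqrt s\,\xi_i'$ with independent standard Gaussian vectors $\xi_i,\xi_i'$. Reveal the $\xi_i$ to the estimator, which can only help it. Put $\Omega=\frac1N\sum_i\xi_i\xi_i^\top$.

The posterior of $L$ is Gaussian. Call its mean $\bar L$. Its rows are independent with covariance $\Gamma/n$, where
$$\Gamma=(\Theta^{-1}+\Omega/t)^{-1},\qquad \Theta-\Gamma=\Theta(\Theta+t\Omega^{-1})^{-1}\Theta.$$
Consequently
$$L=\bar L+\Xi\,\Gamma^{1/2},\qquad \bar L=\Xi'(\Theta-\Gamma)^{1/2},$$
where $[\Xi',\Xi]$ has independent $\mathcal N(0,1/n)$ entries and $\Xi$ is independent of everything observed.

Since $\|\Omega-I\|_2=o_{\mathbb P}(1)$, the matrices $\Gamma$ and $\Theta-\Gamma$ are within factors $1\pm o_{\mathbb P}(1)$, in the PSD order, of
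$$\operatorname{diag}\Big(\frac{\theta_it}{\theta_i+t}\Big)\quad\text{and}\quad\operatorname{diag}\Big(\frac{\theta_i^2}{\theta_i+t}\Big).\tag{12}$$

Write $A=A_0+J$, where $A_0=\bar L\bar L^\top+sI$ is observed and
$$J=\bar L\Gamma^{1/2}\Xi^\top+\Xi\Gamma^{1/2}\bar L^\top+\Xi\Gamma\Xi^\top.$$
All singular values of $[\Xi',\Xi]$ are $1+o_{\mathbb P}(1)$. By (12),
$$\|J\|^2=(1+o_{\mathbb P}(1))\big(2\operatorname{tr}((\Theta-\Gamma)\Gamma)+\operatorname{tr}\Gamma^2\big)=(1+o_{\mathbb P}(1))\big(k\phi_t(\theta)+\phi_t(1)\big).$$

Let $M$ be any estimator, and put $D=M-A_0$. Conditionally on the observations and $M$, the variable $\langle D,J\rangle$ has mean $\operatorname{tr}D\operatorname{tr}\Gamma/n$ and variance at most
$$\frac4n\|D\|^2\|\bar L\Gamma^{1/2}\|^2+\frac2{n^2}\|D\|^2\|\Gamma\|^2.$$
The mean has absolute value at most $\sqrt{(k+1)/n}\,\|D\|\|\Gamma\|$. Chebyshev's inequality gives $\langle D,J\rangle=o_{\mathbb P}(1)\|D\|\|J\|$. Hence
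$$\|M-A\|^2\ge(1-o_{\mathbb P}(1))\big(\|D\|^2+k\phi_t(\theta)+\phi_t(1)\big).\tag{13}$$

For an unrestricted $M$, drop $\|D\|^2$. If $M$ has rank at most $k$, the Eckart–Young theorem and (12) give
$$\|D\|^2\ge\lambda_{\min}(\bar L^\top\bar L)^2+(n-k)s^2\ge(1-o_{\mathbb P}(1))\big((1+t)^{-2}+b^2\big).$$
As $(1+t)^{-2}+\phi_t(1)=1$, the right side of (13) is then at least $(1-o_{\mathbb P}(1))(1+b^2+k\phi_t(\theta))$.

These estimates are uniform in $M$. Divide by $\tau^2$ and average over the prior on the event $A\in\mathcal C$. Since $\phi_t(\theta)\ge(1-\varepsilon)^2\phi_t(\gamma)$, letting $\varepsilon\to0$ proves both lower bounds. ∎

## C Technical lemmas

**Lemma C.1 (Hoffman–Wielandt inequality).** *For symmetric matrices $U,V$ of the same size, the Euclidean distance between their sorted eigenvalue lists is at most $\|U-V\|_F$.*

**Lemma C.2 (Gaussian singular values; [12, Theorem II.13], [13, Proposition 10.4]).** *Let $G\in\mathbb R^{k\times N}$, with $k\le N$, have independent $\mathcal N(0,1/N)$ entries. For $u>0$, with probability at least $1-2e^{-Nu^2/2}$, all its singular values are within $\sqrt{k/N}+u$ of $1$. If $N\ge k+4$ and $u\ge1$, then*
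$$\mathbb P\Big(\|(GG^\top)^{-1}\|_2^{1/2}\ge\frac{eNu}{N-k+1}\Big)\le u^{-(N-k+1)}.$$

**Lemma C.3.** *For $\sigma>0$, the map $t\mapsto\phi_t(\sigma)$ is increasing and concave, and*
$$\tfrac12\min\{\sigma^2,\sigma t\}\le\phi_t(\sigma)\le2\sigma t.$$
*For $a\ge1$ we have $\phi_t(a\sigma)\le a^2\phi_t(\sigma)$. With $\phi_t(y)=y^2$ for $y\le0$, the function $\sqrt{\phi_t}$ is $1$-Lipschitz on $\mathbb R$ and nondecreasing on $[0,\infty)$.*

**Proof.** Monotonicity and concavity in $t$ are immediate. Assume $t>0$ and put $q=\sigma/(\sigma+t)$. Then $\phi_t(\sigma)=\sigma^2(1-q^2)$ lies between $\sigma^2(1-q)$ and $2\sigma^2(1-q)$, which gives the two bounds. The scaling inequality holds because $q$ increases with $\sigma$. Finally,
$$\frac{d}{d\sigma}\sqrt{\phi_t(\sigma)}=\sqrt{1-q^2}\,\Big(1-\frac{q^2}{1+q}\Big)\in[0,1].\qquad∎$$

**Lemma C.4.** *If $\operatorname{rank}M\le k$ and $q=\sigma_{k+1}/\sigma_k>0$, then*
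$$\|M-A\|^2-\tau^2\ge(1-q)\|M-A_k\|^2.$$

**Proof.** The matrix $A_k$ is a best rank-$k$ approximation of $A_k+(A-A_k)/q$. Comparing it with $M$ gives $2\langle M-A_k,A-A_k\rangle\le q\|M-A_k\|^2$. Now expand $\|M-A\|^2$. ∎

**Lemma C.5 (Subspace estimation, after [10]).** *Let $h,m\ge1$ and $\lambda>s>0$. Observe $N$ samples from $\mathcal N(0,sI+(\lambda-s)P)$, where $P$ is a rank-$h$ orthogonal projector on $\mathbb R^{h+m}$. For every matrix-valued estimator $\widehat P$ there is a $P$ such that, with probability at least $1/2$,*
$$\|\widehat P-P\|^2\ge c\min\Big\{h,\ m,\ \frac{hm\lambda s}{N(\lambda-s)^2}\Big\}.$$

**Proof.** Put $d=\sqrt{\min\{h,m\}}$. By Szarek's entropy bound (see [14]), for $0<r\le d$ the $r$-covering number of these projectors lies between $(c_0d/r)^{hm}$ and $(C_0d/r)^{hm}$, with $c_0,C_0$ universal.

Let $r^2$ be half the minimum in the statement, and let $a=c_0/(16C_0)$. A maximal $ar$-separated set is an $ar$-cover. By the pigeonhole principle, some ball of radius $r$ contains at least $16^{hm}$ of its points. For any two of them, the sample laws have Kullback–Leibler divergence
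$$\frac{N(\lambda-s)^2}{4\lambda s}\|P-P'\|^2\le\frac{hm}2.$$
Fano's inequality shows that, for one of these points, $\|\widehat P-P\|\ge ar/2$ with probability at least $1/2$. ∎
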